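# Matrix Control Barrier Functions and Threshold Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which AND/OR compositions of scalar safety constraints are exactly the safe set of one matrix control barrier function (MCBF). We allow continuously differentiable matrices of any size and a constraint on any one eigenvalue, and we use the standard strict barrier inequality. Suppose the set is compact and the essential active constraints have independent gradients. Then an MCBF exists if and only if, at every boundary point, these constraints admit a common inward input and are combined by a weighted threshold rule. The least matrix size lies between $w$ and $8(n+1)^2w^2$, where $n$ is the state dimension and $w$ is the largest total weight that the local rules require. For pure conjunctions and disjunctions, it equals the largest number of simultaneously active constraints. As an application, the exact connectivity set of $r$ planar robots is one regular eigenvalue constraint only when $r\le3$. In general, it takes an intersection of $2^{\Theta(r)}$ such constraints.

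## I. Introduction

Safety requirements are often logical statements about simpler constraints. A vehicle must clear some face of every obstacle, and a robot team must keep some spanning tree of its links. Control barrier functions (CBFs) [1] handle a single smooth inequality well, but logical composition creates corners. The usual remedies are nonsmooth barrier functions [2], which can lead to discontinuous filters, and soft-min or soft-max approximations [3], which change the safe set.

Ong, Xu, Bena, Jabbari, and Ames [4] introduced a third option. Their matrix control barrier functions keep the data differentiable and let an eigenvalue create the corners. The smallest eigenvalue of a diagonal matrix encodes AND, and the largest encodes OR. Intermediate eigenvalues encode requirements that a given number of constraints hold [5], [6]. The framework has since been extended to high relative degree [7] and to optimized decay rates [8].

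Nested logic has been treated differently. The combinatorial CBFs of [5] couple the scalar inequalities through a nonsmooth pivot function. The work [9] observes that a block-diagonal matrix does not encode a union of semidefinite constraints, and uses nonsmooth entries instead. Neither work decides whether a better choice of matrix would succeed. We therefore ask: *which Boolean safety specifications are described exactly by one MCBF, and how large must the matrix be?*

The answer comes from threshold logic [10]. It is classical that order statistics of a list with repetitions compute the weighted threshold functions [11]. That fact covers diagonal matrices filled with copies of the given constraints. It does not address off-diagonal coupling, auxiliary entries, or weights that differ from corner to corner.

**Statement of Contributions:** First, we prove that at a corner with independent gradients, every MCBF implements a threshold rule, whatever its size and entries (Theorem 1). Second, we show that on a compact boundary with independent gradients, local threshold rules can always be glued into one matrix, even when the full specification is not a threshold function (Theorem 2). For compact safe sets, these results give a necessary and sufficient condition for an MCBF to exist for a given control system. The accompanying size bounds do not involve the number of constraints (Theorem 3).

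Under the same independence assumption, we then find the exact least size for AND and OR (Theorem 4). For AND, the optimal matrix is explicit and accepts every input that the scalar exponential barrier conditions with a common gain accept. Finally, we show that exact connectivity requires exponentially many regular eigenvalue constraints (Theorem 5).

## II. Background on Matrix and Boolean Constraints

### A. Notation

We write $[p]=\{1,\dots,p\}$, and $\mathbb S^p$ for the real symmetric $p\times p$ matrices. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_p$. The signature $\sigma(A)$ is the number of positive eigenvalues minus the number of negative ones. The restriction of the bilinear form $A$ to a subspace $K$ is $A|_K$. Scalar functions, including $|\cdot|$, act on symmetric matrices through their eigenvalues. The derivative of $H$ in direction $d$ is $\partial_dH$, and $L_FH(x)=\partial_{F(x)}H(x)$.

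We use Finsler's lemma in the following form: if $G\succeq0$ and $A|_{\ker G}\succ0$, then $A+cG\succ0$ for all large $c$.

### B. Matrix Control Barrier Functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with $f$ and $g$ continuous. For a $C^1$ function $H:\mathbb R^n\to\mathbb S^p$, let $\lambda_j(x)=\lambda_j(H(x))$, and let $\dot H(x,u)$ be the derivative of $H$ along (1).

**Definition 1** *(MCBF)*: The function $H$ is an **MCBF** with index $j$ and safe set $\{\lambda_j\ge0\}$ if there is an extended class-$\mathcal K$ function $\alpha$ such that each $x$ in the safe set admits a $u$ with
$$\dot H(x,u)\succ-\alpha(G(x)),\qquad G=\lambda_jI+|H-\lambda_jI|.\tag{2}$$

This is the matrix condition of [5] with pivot $\lambda_j$. For $j=1$ it is the general MCBF condition of [4]. For $j=p$ and linear $\alpha$ it is an indefinite MCBF condition of [4]. The strict inequality is what gives continuous safety filters in those works.

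**Lemma 1** *(Kernel Condition)*: If $H$ is an MCBF with index $j$, then each $x$ with $\lambda_j(x)=0$ admits a $u$ with
$$\dot H(x,u)|_{\ker H(x)}\succ0.\tag{3}$$
If the safe set is compact, the converse holds with a linear $\alpha$.

*Proof.* On the safe set, $G$ is continuous and positive semidefinite. Its kernel is $\ker H(x)$ if $\lambda_j(x)=0$ and is trivial otherwise. Restricting (2) to this kernel gives (3).

Conversely, Finsler's lemma gives each safe $x$ an input $u$ and a constant $c>0$ with $\dot H(x,u)+cG(x)\succ0$. This inequality persists at nearby safe states and for larger $c$. Compactness yields a single $c$. ∎

For $j=1$, condition (3) is called well-posedness in [7], [8]. It also follows from every indefinite MCBF condition of [4] and from the optimal decay conditions of [8], since their decay terms vanish on the kernel when $\lambda_j=0$. We isolate the part that does not depend on the dynamics.

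**Definition 2** *(Regular Representation)*: A pair $(H,j)$, with $H$ of class $C^1$, is **regular** at $x$ if $\lambda_j(x)\ne0$ or some $d\in\mathbb R^n$ satisfies $\partial_dH(x)|_{\ker H(x)}\succ0$. Pairs $(H_l,j_l)$, $l\in[q]$, **represent** a set $\mathcal C$ if each is regular at every point of $\mathcal C$ and
$$\mathcal C=\bigcap_{l=1}^q\{x\mid\lambda_{j_l}(H_l(x))\ge0\}.$$

By Lemma 1, an MCBF for any control system represents its safe set with $q=1$.

### C. Boolean Compositions

Let $h_1,\dots,h_N:\mathbb R^n\to\mathbb R$ be $C^1$. Let $\beta:\{0,1\}^N\to\{0,1\}$ be monotone and nonconstant, that is, any formula built from AND and OR. A state is safe if $\beta$ accepts the truth values of the inequalities $h_i(x)\ge0$. Equivalently,
$$\mathcal C=\{x\mid h(x)\ge0\},\qquad h(x)=\max_{\beta(b)=1}\ \min_{i:\,b_i=1}h_i(x).\tag{4}$$
We assume that $\partial\mathcal C$ is nonempty.

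At a state $x$, fix $b_i=1$ if $h_i(x)>0$ and $b_i=0$ if $h_i(x)<0$. What remains of $\beta$ is the **local rule** $\beta_x$. The variables on which it depends index the **essential** constraints $E(x)$, and we view $\beta_x$ as a function on $\{0,1\}^{E(x)}$. It is nonconstant exactly when $h(x)=0$.

If $h(x_0)=0$, then all $x$ near $x_0$ satisfy
$$E(x)\subseteq E(x_0),\qquad h(x)=\max_{\beta_{x_0}(b)=1}\ \min_{i\in E(x_0):\,b_i=1}h_i(x).\tag{5}$$
Indeed, $h(x)\ge s$ if and only if $\beta$ accepts the truth values of $h_i(x)\ge s$. For indices with $h_i(x_0)\neq0$, these values are constant for $(x,s)$ near $(x_0,0)$.

**Assumption 1** *(Independence)*: Whenever $h(x)=0$, the gradients $\nabla h_i(x)$, $i\in E(x)$, are linearly independent.

For smooth constraints, Sard's theorem gives Assumption 1 after almost every shift of the $h_i$ by constants. Together with (5), the assumption implies $\partial\mathcal C=\{h=0\}$.

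**Definition 3** *(Threshold Function)*: A Boolean function $\gamma$ is a **threshold function** if there are integers $w_i$ and $\theta$ such that
$$\gamma(b)=1\iff\textstyle\sum_iw_ib_i\ge\theta.$$
Its **weight** $w(\gamma)$ is the least possible value of $\sum_i|w_i|$. For other functions, $w(\gamma)=\infty$. We write
$$w^\star=\max_{x\in\partial\mathcal C}w(\beta_x).$$

If $\gamma$ is monotone and depends on $b_i$, then necessarily $w_i\ge1$. We also use the standard trading test [10], [12]: a threshold function cannot accept two patterns and reject two others with the same vector sum. Since $1100+0011=1010+0101$, neither of
$$(b_1\wedge b_2)\vee(b_3\wedge b_4),\qquad(b_1\vee b_2)\wedge(b_3\vee b_4)\tag{6}$$
is a threshold function.

## III. Matrix Constraints at a Corner

### A. Signature Analysis

The signature of $\sum_iy_iA_i$ is in general a complicated function of $y$. We show that each orthant contains a point at which it splits into separate contributions of the signs of the $y_i$. The proof uses successive kernels, as in the reduction process of eigenvalue perturbation theory [13].

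**Lemma 2** *(Additive Signature)*: Let $A_1,\dots,A_n$ be symmetric bilinear forms on a Euclidean space $K$, some linear combination of which is positive definite. There are integers $\omega_i$ with $\sum_i|\omega_i|\le\dim K$ such that, for all large $\tau$ and all $s\in\{-1,1\}^n$, the form
$$\sum_{i=1}^ns_i\,\tau^{2^{-i}}A_i$$
is nondegenerate and has signature $\sum_i\omega_is_i$.

*Proof.* Let $K_0=K$, and define
$$K_i=\{v\in K_{i-1}\mid A_i(v,v')=0\ \text{for all }v'\in K_{i-1}\}.$$
Let $V_i$ be the orthogonal complement of $K_i$ in $K_{i-1}$. Then $A_i|_{V_i}$ is nondegenerate, and we set $\omega_i=\sigma(A_i|_{V_i})$.

A vector $v\in K_n$ satisfies $A_i(v,v)=0$ for all $i$, so $v=0$ by the definiteness hypothesis. Hence $K=V_1\oplus\dots\oplus V_n$ and $\sum_i|\omega_i|\le\dim K$.

Write $e_i=2^{-i}$, and apply the congruence that scales $V_i$ by $\tau^{-e_i/2}$. For $i\le l$, the $(i,l)$ block of the scaled form is
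$$\sum_{\nu=1}^ns_\nu\,\tau^{\,e_\nu-(e_i+e_l)/2}\,A_\nu|_{V_i\times V_l}.$$
There are three kinds of terms.

- If $\nu<i$, the term is zero because $V_i,V_l\subseteq K_\nu$.
- If $\nu=i$, the term equals $s_iA_i|_{V_i}$ for $l=i$. It is zero for $l>i$ because $V_l\subseteq K_i$.
- If $\nu>i$, then $e_\nu\le e_i/2$. The exponent is at most $-e_l/2$, so the term tends to zero as $\tau\to\infty$.

The scaled form therefore converges to the nondegenerate form $\bigoplus_is_iA_i|_{V_i}$, whose signature is $\sum_i\omega_is_i$. ∎

Each coefficient in Lemma 2 is the square root of the previous one. The scales must be separated, but a much wider separation could let off-diagonal blocks decide the signs of the small eigenvalues.

To pass to nonlinear matrices, let $K=\ker H(x)$ and suppose $\partial_zH(x)|_K$ is nondegenerate. After the congruence that scales $K$ by $t^{-1/2}$, the matrix $H(x+tz)$ converges to $\partial_zH(x)|_K\oplus H(x)|_{K^\perp}$ as $t\downarrow0$. Thus, for small $t>0$, the matrix $H(x+tz)$ is nonsingular and
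$$\sigma(H(x+tz))=\sigma(H(x))+\sigma(\partial_zH(x)|_K).\tag{7}$$

### B. Necessity of Threshold Rules

**Theorem 1** *(Local Obstruction)*: Consider the set (4). Suppose $h(x_0)=0$ and the gradients $\nabla h_i(x_0)$, $i\in E(x_0)$, are independent. If the pairs $(H_l,j_l)$, $l\in[q]$, represent $\mathcal C$, then
$$\beta_{x_0}=\gamma_1\wedge\dots\wedge\gamma_q$$
for threshold functions $\gamma_l$ with $w(\gamma_l)\le\dim\ker H_l(x_0)$.

*Proof.* Relabel so that $E(x_0)=[k]$. Choose a basis $d_1,\dots,d_n$ of $\mathbb R^n$ with $\nabla h_i(x_0)^\top d_\nu=\delta_{i\nu}$ for $i\in[k]$ and $\nu\in[n]$. For $b\in\{0,1\}^k$, set $s_i=2b_i-1$ for $i\le k$ and $s_i=1$ for $i>k$. Define
$$x_b=x_0+t\sum_{i=1}^ns_i\tau^{2^{-i}}d_i.$$
We first fix $\tau$ large and then take $t>0$ small. One choice serves all of the finitely many $b$ and $l$. For $i\le k$, the sign of $h_i(x_b)$ is $s_i$. By (5), $x_b\in\mathcal C$ if and only if $\beta_{x_0}(b)=1$.

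Let $\gamma_l(b)=1$ exactly when $\lambda_{j_l}(H_l(x_b))\ge0$. Then $\beta_{x_0}=\bigwedge_l\gamma_l$. If $\lambda_{j_l}(H_l(x_0))>0$, then $\gamma_l\equiv1$, which has weight zero.

Otherwise, regularity lets us apply Lemma 2 to the forms $\partial_{d_i}H_l(x_0)$ on $\ker H_l(x_0)$. By (7), the matrix $H_l(x_b)$ is nonsingular and
$$\sigma(H_l(x_b))=c_l+2\sum_{i=1}^k\omega_ib_i,$$
where $c_l$ does not depend on $b$. A nonsingular matrix in $\mathbb S^p$ has $\lambda_j\ge0$ if and only if its signature is at least $p-2j+2$. Hence $\gamma_l$ is a threshold function with weights $\omega_1,\dots,\omega_k$. ∎

For a single corner, the bound is attained.

**Corollary 1** *(Coordinate Constraints)*: Let $n=N$ and $h_i(x)=x_i$. One pair represents $\mathcal C$ if and only if $\beta$ is a threshold function. The least matrix size is then $w(\beta)$.

*Proof.* Necessity and the lower bound follow from Theorem 1 at the origin. Conversely, take optimal weights, which are nonnegative. Put $w_i$ copies of $x_i$ on the diagonal, and let $j=w(\beta)-\theta+1$. The direction $d=(1,\dots,1)$ gives regularity. ∎

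In particular, no MCBF describes either formula in (6) applied to four coordinates. The first formula is a union of two semidefinite constraints. The difficulty noted in [9] thus affects every regular $C^1$ matrix.

## IV. From Local Rules to One Matrix

### A. Gluing Threshold Rules

A constraint may need a larger weight than its neighbor at one corner and a smaller weight at another. We now show that such conflicts do not prevent a global representation.

Call a continuous vector field $F$ on $\partial\mathcal C$ **inward** if $L_Fh_i(x)>0$ for all $x\in\partial\mathcal C$ and $i\in E(x)$. Under Assumption 1, a suitable direction exists at each boundary point. By (5), it remains suitable nearby, so a partition of unity produces an inward field.

**Theorem 2** *(Global Representation)*: Let Assumption 1 hold, let $\partial\mathcal C$ be compact, and suppose $w=w^\star<\infty$. For every inward field $F$, there is a diagonal $C^1$ matrix $H$ of size
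$$p=(n+1)^2(2w-1)(4w-1)$$
such that, with $j=\lceil p/2\rceil$,
$$\mathcal C=\{\lambda_j\ge0\},\qquad\partial\mathcal C=\{\lambda_j=0\},\qquad L_FH|_{\ker H}\succ0\ \text{ on }\partial\mathcal C.$$

*Proof.* We treat the signs of the diagonal entries as votes. Many copies of each local representation are switched on one at a time, so that the copies in transition are always outvoted.

*Step 1: Local lists.* Let $P=2w-1$. For $x_0\in\partial\mathcal C$, realize $\beta_{x_0}$ with positive weights $w_i$ of total $W\le w$ and a threshold $\theta\in[W]$. Form a list of $P$ functions consisting of

- $w_i$ copies of $h_i$ for each $i\in E(x_0)$,
- $w-\theta$ copies of the constant $1$,
- $w-1-W+\theta$ copies of the constant $-1$.

By (5), on a neighborhood $U(x_0)$ the list has the following *majority property*: most entries are nonnegative if and only if $h\ge0$, and most are positive if and only if $h>0$.

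Shrink these neighborhoods and select finitely many that cover $\partial\mathcal C$. We obtain $\mu>0$ such that, for each selected $x_0$,
$$\nabla h_i(y)^\top F(x)\ge\mu\quad\text{for }i\in E(x_0),\ y\in U(x_0),\ x\in U(x_0)\cap\partial\mathcal C.\tag{8}$$
There is also $\delta_0>0$ such that every ball of radius $\delta_0$ centered on $\partial\mathcal C$ lies in a selected neighborhood.

Fix $0<\delta<\delta_0/\sqrt n$, and consider the standard shifted grids
$$\mathcal U_a=\bigcup_{z\in\mathbb Z^n}\delta\Big(z+\tfrac a{n+1}\mathbf 1+(0,1)^n\Big),\qquad a=0,\dots,n.$$
They cover $\mathbb R^n$, because each coordinate of a point excludes at most one $a$. Each $\mathcal U_a$ is a disjoint union of open cubes. A cube that meets $\partial\mathcal C$ receives the list of a selected neighborhood containing it. On any other cube, $h$ has a constant nonzero sign, and we use $P$ copies of that sign. This defines $C^1$ maps $\ell_a:\mathcal U_a\to\mathbb R^P$ with the majority property. Let $\{\rho_a\}$ be a smooth partition of unity with $\operatorname{supp}\rho_a\subset\mathcal U_a$.

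*Step 2: A small increasing function.* For every $\epsilon>0$, there is a smooth $\psi$ with
$$|\psi|\le\epsilon,\qquad L_F\psi\ge\mu\qquad\text{on }\partial\mathcal C.\tag{9}$$
Indeed, $h$ is locally Lipschitz. By (5), at almost every point of $U(x_0)$ its gradient equals $\nabla h_i$ for some $i\in E(x_0)$. Convolving $h$ with a nonnegative mollifier of sufficiently small radius and using (8) gives (9).

*Step 3: The matrix.* Choose smooth functions $\vartheta,\chi:\mathbb R\to[0,1]$ as follows. The function $\vartheta$ is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. The function $\chi$ is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$.

Let $M=(n+1)(2P+1)$. For $a=0,\dots,n$ and $\nu\in[M]$, put $t_{a\nu}=M\rho_a-\nu+1$ and define the $\mathbb R^P$-valued block
$$e_{a\nu}=\vartheta(t_{a\nu})\,\ell_a+\big(1-\vartheta(t_{a\nu})\big)(-1)^\nu\mathbf 1+\kappa\,\chi(t_{a\nu})\,\psi\,\mathbf 1.\tag{10}$$
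The constants $\kappa$ and $\epsilon$ are chosen in Step 5. The first term is supported in $\operatorname{supp}\rho_a$, so it extends by zero to a $C^1$ function on $\mathbb R^n$. Let $H$ have all entries of all blocks on its diagonal. Its size is $(n+1)MP=p$.

*Step 4: The safe set.* Fix $x$. The vote of a block is its number of nonnegative entries minus its number of other entries.

A block with $t_{a\nu}(x)\ge1$ equals $\ell_a(x)$. Its vote is at least $1$ if $h(x)\ge0$ and at most $-1$ otherwise. The number of such blocks is
$$\sum_a\lfloor M\rho_a(x)\rfloor>M-(n+1)=2P(n+1).$$

For each $a$, the blocks with $t_{a\nu}(x)\le0$ have consecutive indices and alternating votes $\pm P$. At most one further block has $0<t_{a\nu}(x)<1$. All these remaining blocks together contribute at most $2P(n+1)$ in absolute value.

The total vote is therefore positive if $h(x)\ge0$ and negative otherwise. Hence $\lambda_j(x)\ge0$ if and only if $h(x)\ge0$. Counting positive entries instead shows that $\lambda_j(x)>0$ if and only if $h(x)>0$.

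*Step 5: The kernel condition.* Let $B\ge1$ bound, on $\partial\mathcal C$, the absolute values of the Lie derivatives along $F$ of the following functions: each $\chi(t_{a\nu})$, and each entry of the sum of the first two terms of (10). This bound does not depend on $\kappa$ or $\psi$. Choose $\kappa>B/\mu$, and then choose $\epsilon$ with $\kappa\epsilon<\min\{1,\mu/B\}$.

Suppose an entry $e$ of $e_{a\nu}$ vanishes at $x\in\partial\mathcal C$, and let $t=t_{a\nu}(x)$.

- If $t<\frac13$, then $|e(x)|\ge1-\kappa\epsilon>0$, so this case does not occur.
- If $\frac13\le t\le\frac23$, then $\chi(t)=1$ and $\chi'(t)=0$. Thus $L_Fe(x)\ge-B+\kappa\mu>0$.
- If $t>\frac23$, the corresponding entry of $\ell_a$ cannot be a constant $\pm1$, as in the first case. So $e=h_i+\kappa\chi(t_{a\nu})\psi$ near $x$. By (8) and (9), $L_Fe(x)\ge\mu-\kappa\epsilon B>0$.

Every vanishing entry increases strictly along $F$, which is the kernel condition. ∎

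**Corollary 2** *(Low Dimensions)*: If $n\le3$, Assumption 1 holds, and $\partial\mathcal C$ is compact, then one pair represents $\mathcal C$. Its size is bounded by an absolute constant.

*Proof.* Each local rule depends on at most three variables. Up to relabeling, it is an AND, an OR, the majority of three, $b_1\wedge(b_2\vee b_3)$, or $b_1\vee(b_2\wedge b_3)$. Unit weights or the weights $(2,1,1)$ realize all of these, so $w^\star\le4$. ∎

Theorem 1 and (6) show that the corollary fails in dimension four.

### B. Existence of an MCBF

We can now answer the question for a given control system.

**Theorem 3** *(Boolean Safe Sets of MCBFs)*: Consider system (1) and the set (4). Let Assumption 1 hold and let $\mathcal C$ be compact. Then $\mathcal C$ is the safe set of an MCBF, of some size and index, if and only if the following hold at every $x\in\partial\mathcal C$:

(a) some input $u$ satisfies $\dot h_i(x,u)>0$ for all $i\in E(x)$;

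(b) the local rule $\beta_x$ is a threshold function.

In that case, the least size $p_{\min}$ of such an MCBF satisfies
$$w^\star\le p_{\min}\le8(n+1)^2(w^\star)^2.$$

*Proof.* Suppose (a) and (b) hold. By (5), an input satisfying (a) at $x$ also satisfies it at nearby boundary points. A partition of unity gives a continuous $u(x)$ such that $F=f+gu$ is inward. Theorem 2 and Lemma 1 then provide an MCBF and the upper bound.

Conversely, let $H$ be an MCBF with safe set $\mathcal C$. Lemma 1 and Theorem 1 give (b) and the lower bound.

To prove (a), fix $x\in\partial\mathcal C$, take $u$ from (3), and let $d=f(x)+g(x)u$. Finsler's lemma gives $\partial_dH(x)+cH(x)^2\succ0$ for some $c$. Hence $\partial_{d'}H(x')|_{\ker H(x')}\succ0$ for all $(x',d')$ near $(x,d)$. By (7), if such an $x'$ lies in $\mathcal C$, then so does $x'+td'$ for small $t>0$.

Let $i\in E(x)$. Some assignment of the other essential variables reduces $\beta_x$ to $b_i$. By independence, there are points $x'$ arbitrarily close to $x$ that realize this assignment with strict signs and have $h_i(x')=0$. Near each such point, $\mathcal C$ coincides with $\{h_i\ge0\}$. Therefore $\nabla h_i(x')^\top d'\ge0$. In the limit, $\nabla h_i(x)^\top d'\ge0$ for all $d'$ near $d$. Since $\nabla h_i(x)\ne0$, we conclude that $\dot h_i(x,u)=\nabla h_i(x)^\top d>0$. ∎

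Condition (a) is the familiar compatibility requirement for multiple CBFs. Condition (b) concerns only the logic, and additional control authority cannot remove it.

### C. Several Matrix Constraints

When (b) fails, one may intersect several eigenvalue constraints. Let $q^\star$ be the least integer such that every local rule on $\partial\mathcal C$ is a conjunction of $q^\star$ threshold functions.

**Proposition 1** *(Number of Matrices)*: Let Assumption 1 hold and let $\partial\mathcal C$ be compact. The least number of pairs that represent $\mathcal C$ lies between $q^\star$ and $(n+1)q^\star$.

*Proof.* Theorem 1 gives the lower bound.

For the upper bound, factor each local rule into $q^\star$ threshold functions. In each factor, fix the variables of negative weight at $1$. This can only decrease the factor, and by monotonicity the factor still accepts everything that the local rule accepts. Replacing constant factors by repeats, we may thus assume that all factors are nonconstant and have nonnegative weights.

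Apply Step 1 of the proof of Theorem 2 to each factor, using any inward field and a common bound $w$ on the total weights. This gives lists $\ell_{al}$, $l\in[q^\star]$, on $\mathcal U_a$. Their medians $m_{al}$ are all nonnegative exactly when $h\ge0$, and all positive exactly when $h>0$.

Let $\eta_a=\vartheta((n+1)\rho_a)$, so that at each point some $\eta_a$ equals $1$. Define
$$H_{al}=\eta_a\operatorname{diag}(\ell_{al})+(1-\eta_a)I.$$
The middle eigenvalues $\eta_am_{al}+1-\eta_a$ are all nonnegative exactly on $\mathcal C$. If one vanishes at $x\in\mathcal C$, then $\eta_a(x)=1$, $\nabla\eta_a(x)=0$, and $x\in\partial\mathcal C$. Regularity follows from (8). ∎

## V. Smallest Matrices for AND and OR

The diagonal construction of [4] uses one row for each constraint. Off-diagonal entries reduce this to the lower bound of Theorem 1. The construction is a Schur complement, known in network theory as a parallel sum or shorted operator [14], [15]. For polytopes, a matrix of the same form appears as the inverse of Guillemin's toric metric [16].

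**Theorem 4** *(Exact Size)*: Let $\beta$ be the AND or the OR of all $N$ variables, and let Assumption 1 hold. Let $k$ be the largest number of constraints that vanish at one point of $\partial\mathcal C$.

(i) The least size of a pair representing $\mathcal C$ is $k$. If $\mathcal C$ is compact and condition (a) of Theorem 3 holds, an MCBF attains this size.

(ii) For AND, the matrix $H$ of size $k$ can be chosen so that, near $\mathcal C$, it is a rational function of $h_1,\dots,h_N$ and satisfies
$$\dot H+cH=Y^\top\operatorname{diag}(\dot h_i+ch_i)\,Y\tag{11}$$
for all $c$ and $u$, where $Y(x)$ has full column rank.

*Proof.* At a boundary point with $k$ active constraints, the local rule has weight $k$. Theorem 1 gives the lower bound.

Consider AND, and let $D=\operatorname{diag}(h_1,\dots,h_N)$. If $k=N$, take $H=D$. Otherwise, let $Q\in\mathbb R^{N\times k}$ have rows $v_i^\top=(1,i,\dots,i^{k-1})$, and let the columns of $Z$ be a basis of $\ker Q^\top$. Any $k$ rows of $Q$ are independent, so a nonzero vector in $\ker Q^\top$ has more than $k$ nonzero entries. The open set $\mathcal O=\{x\mid Z^\top D(x)Z\succ0\}$ therefore contains $\mathcal C$.

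Fix $Y_0$ with $Q^\top Y_0=I$. On $\mathcal O$, define
$$Y=Y_0-Z(Z^\top DZ)^{-1}Z^\top DY_0,\qquad S=Y^\top DY.$$
Then $Q^\top Y=I$ and $Z^\top DY=0$. The invertible matrix $[\,Y\ \ Z\,]$ makes $D$ congruent to $S\oplus Z^\top DZ$. Thus $S$ is positive semidefinite, or positive definite, exactly when $D$ is. Moreover, $Y\ker S=\ker D$.

The columns of $\partial_dY$ lie in the range of $Z$, so
$$\partial_dS=Y^\top(\partial_dD)\,Y.\tag{12}$$
This gives (11) for $S$. It also shows that $\partial_dS|_{\ker S}\succ0$ whenever $d$ strictly increases all active constraints.

Take a smooth $\eta:\mathbb R^n\to[0,1]$ supported in $\mathcal O$ and equal to $1$ near $\mathcal C$. The matrix $H=\eta S-(1-\eta)I$ agrees with $S$ near $\mathcal C$ and has a negative eigenvalue outside $\mathcal C$. Hence $(H,1)$ represents $\mathcal C$.

For OR, apply this construction to the functions $-h_i$ to obtain $\tilde H$. It is positive definite exactly where all $h_i<0$, and $\lambda_1(\tilde H)=0$ exactly on $\partial\mathcal C$. By (12), the pair $(-\tilde H,k)$ represents $\mathcal C$.

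In both cases, (a) and (12) imply (3), so Lemma 1 gives the MCBF claim. ∎

In the AND case, $DY=QS$. In the interior of $\mathcal C$, this gives
$$S=\Big(\sum_{i=1}^N\frac{v_iv_i^\top}{h_i}\Big)^{-1}.$$
The matrix acts as a soft-min that remains differentiable at corners and leaves the safe set unchanged. By (11), every input satisfying all the conditions $\dot h_i\ge-ch_i$ also satisfies the $k\times k$ exponential matrix condition. This agrees with the spherical example in [4], where the Schur complement also yields the weaker condition.

**Remark 1** *(Off-Diagonal Entries)*: For every $N\ge5$, the dual of a cyclic polytope in $\mathbb R^4$ is a simple polytope with $N$ facets, any two of which meet [17]. Theorem 4 represents it by a $4\times4$ matrix that is rational near the polytope. A diagonal representation that is analytic there needs at least $N$ entries. Indeed, each facet is covered by the zero sets of the entries, so by analyticity one entry vanishes on the whole facet. An entry vanishing on two facets has zero gradient where they meet, which violates regularity.

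## VI. Further Discussions

The lower bounds use differentiability, strictness, and exactness. Without differentiability, the scalar function $h$ in (4) already describes $\mathcal C$. Without strictness, derivatives may vanish at corners, and Theorem 1 does not apply. Without exactness, the approximations of [3] are available. The obstruction does survive $C^1$-small changes of the constraints, because a transversal corner persists with the same local rule.

Our results concern descriptions of sets by eigenvalues, and they do not bound the complexity of arbitrary safety filters. When feasible, the pivot filter of [5] treats nested formulas with $N$ linear inequalities. Theorem 1 shows that it reaches specifications that no single MCBF describes.

## VII. Applications

### A. Collision Avoidance

Consider a point robot in $\mathbb R^3$ avoiding finitely many bounded cylinders or polytopes whose constraints satisfy Assumption 1. By Corollary 2, one matrix represents its free space, and the size does not grow with the number of obstacles.

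Now let two robots avoid the cylinder considered in [4], and place both on its rim. The four active gradients are independent, and the local rule is the second formula in (6). The two indefinite matrix constraints therefore cannot be merged into one regular constraint.

### B. Priority Rules

Let $\beta_1=b_1$. Set $\beta_i=b_i\wedge\beta_{i-1}$ for even $i$, and $\beta_i=b_i\vee\beta_{i-1}$ for odd $i\ge3$. Each new constraint alternately vetoes or overrides all earlier ones. We recall the classical weight computation for such rules (cf. [10]).

For a realization with total weight $W$ and threshold $\theta$, put $\bar\theta=W-\theta+1$. In an AND step, fixing $b_i=1$ must realize $\beta_{i-1}$, with pair $(\theta-w_i,\bar\theta)$. The only other requirement is $w_i\ge\bar\theta$. An OR step is the same with $b_i=0$ and the roles of $\theta$ and $\bar\theta$ exchanged. The least pairs are therefore $(1,1),(2,1),(2,3),(5,3),\dots$.

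Thus $w(\beta_N)=\mathrm{Fib}_{N+2}-1$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$. By Corollary 1, this is the exact least matrix size for $N$ coordinate constraints. Twenty constraints require $17{,}710$ rows.

### C. Connectivity Maintenance

Consider $r\ge2$ robots with positions $x_i\in\mathbb R^2$ and communication range $R>0$. Robots $i$ and $l$ are linked when $h_{il}=R^2-\|x_i-x_l\|^2\ge0$. Let $\mathcal C_r\subset\mathbb R^{2r}$ be the set of configurations with a connected graph. The Laplacian barrier of [4] enforces a positive margin on the Fiedler eigenvalue, which describes a smaller set. We quantify the cost of describing $\mathcal C_r$ itself. The counting step is a trading argument, as in [12] and the hiding-set method of [18].

**Theorem 5** *(Exact Connectivity)*: Let $q(r)$ be the least number of pairs, of arbitrary sizes and indices, that represent $\mathcal C_r$. Then $q(r)=1$ if and only if $r\le3$, and
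$$2^{\lfloor r/5\rfloor}\le q(r)\le2^{r-1}-1.$$

*Proof.* The direction $d=-x$ gives $\partial_dh_{il}=2R^2$ whenever $h_{il}=0$. Every diagonal matrix of link functions is therefore regular. A graph is connected exactly when each of its $2^{r-1}-1$ cuts contains a link. One largest-eigenvalue constraint per cut proves the upper bound. For $r=3$, the middle eigenvalue of $\operatorname{diag}(h_{12},h_{13},h_{23})$ suffices.

For the lower bounds, scale so that $R=1$, and let $a=\sqrt{55}/8$. Then $a^2+(3/8)^2=1$ and $2a>1$.

For $r=4$, place the robots at $(\pm\frac38,0)$ and $(0,\pm a)$. The first two are strictly linked, the last two are not linked, and the other four links are active. The local rule is the second formula in (6). The two active links at each of the last two robots are not parallel, so the four gradients are independent. Theorem 1 gives $q(4)\ge2$.

For $r\ge5$, let $s=\lfloor r/5\rfloor$. Place two rows of robots at $(3i/4,\pm a)$ for $i\in[2s]$. Place relays at $((12\nu-3)/8,0)$ for $\nu\in[s]$. Any remaining robots extend the upper row at the same spacing.

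Each row is a path of links of length $3/4$. Each relay is at distance exactly $1$ from two robots in each row. All other distances exceed $1$. Every active link has an endpoint in a row that belongs to no other active link, so the $4s$ gradients are independent. The local rule accepts a pattern exactly when every relay has a link and some relay is linked to both rows.

For $T\subseteq[s]$, let $b^T$ be the pattern in which the relays in $T$ keep just their two upper links, and the other relays keep just their two lower links. All $2^s$ of these patterns are rejected.

Given $T\ne T'$, choose a relay in their symmetric difference. Modify $b^T$ so that this relay keeps just its two left links. Modify $b^{T'}$ so that it keeps just its two right links. Both new patterns are accepted, and their sum is $b^T+b^{T'}$.

Each threshold factor supplied by Theorem 1 accepts every connected pattern. By the trading test, it rejects at most one $b^T$. Every $b^T$ is rejected by some factor, so $q(r)\ge2^s$. ∎

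For four or more robots, a single MCBF for connectivity must therefore change the safe set, whichever edge weights or matrix one chooses.

## VIII. Conclusion

For compact Boolean safe sets with independent essential constraints, an MCBF exists exactly when the constraints are compatible and every local rule is a threshold function. The weights of these rules determine the least matrix size up to a polynomial in the weight and the dimension, and they determine it exactly for AND and OR. Two questions remain open: the exact size for general locally threshold specifications, and the size needed to approximate other specifications to a given accuracy.
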